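# Revisiting Pebble Motion with Continuous Time: Solvability up to a Factor in the Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical Multi-Agent Path Finding can be tested for solvability with pebble motion. Its continuous-time version, MAPF$_R$, has lacked such a test, partly because of *buffering*: agents that keep moving along edges leave vertices free for others. We determine the power of buffering, up to a factor in the radius, for equal discs on connected undirected graphs drawn with straight edges in the plane. We assume that an agent waiting at a vertex blocks no other vertex and no non-incident edge.

We give a test that uses a linear number of arithmetic operations. It either proves an instance unsolvable, or proves it solvable once the radius is divided by a factor $\gamma$. The factor depends only on the maximum degree, the smallest angle and the number of crossings per edge. The test is exact on trees, and on every drawing below an explicit radius.

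We also prove two limits. Exact solvability is NP-hard through buffering alone, even without crossings and with bounded degrees and angles. If crossings at arbitrarily small angles are allowed, no polynomial-time test achieves a factor $n^{\delta}$ on $n$-vertex graphs, for some $\delta>0$, unless P = NP.

## 1 Introduction

Multi-Agent Path Finding (MAPF) asks for collision-free routes that take a team of agents to their goals. In the classical model, agents step between the vertices of a graph at integer times (Stern et al. 2019). Optimal solvers such as Conflict-Based Search (Sharon et al. 2015) can run forever on an unsolvable instance. This is easy to prevent, because the theory of pebble motion decides solvability in polynomial time before the search begins.

MAPF$_R$ gives agents a physical size and lets them wait for real-valued durations (Walker et al. 2018; Andreychuk et al. 2022). Li et al. (2025) showed that its standard solver, CCBS, lacks the guarantees claimed for it. Combrink et al. (2025) then gave a new branching rule that finds an optimal solution, in their finite-precision model, whenever a solution exists. That guarantee does not cover the recognition of unsolvable instances.

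Li et al. also asked for an efficient solvability check, and named three obstacles to using pebble motion. *Vertex overlapping* and *edge overlapping* let a waiting agent block nearby parts of the graph. *Buffering* lets agents share an edge and so vacate vertices. The two kinds of overlapping disappear when agents are small enough, but buffering then becomes stronger. An agent cannot stop inside an edge, so the use of edges as storage is a question of timing.

In this work we replace that question by a pebble puzzle on a tree. We consider equal discs on connected undirected graphs with straight edges, without overlapping. Our results are as follows.

- **A linear-time test (Theorem 1).** If the test rejects, there is no solution. If it accepts, there is a solution for agents smaller by a factor $\gamma$. This factor depends only on the degree, angles and crossings per edge of the drawing. On grids with a fixed neighbourhood it is a constant, although a large one.
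- **An exact classification (Corollary 1).** On trees, MAPF$_R$ and pebble motion solve the same instances. Below an explicit radius, the only obstruction on a cycle is the cyclic order of the agents. Below an explicit radius, every instance on any other graph is solvable, even when all vertices are occupied.
- **The factor cannot be removed (Theorem 2).** Exact solvability is NP-hard on crossing-free drawings with bounded degrees and angles bounded away from zero.
- **The factor must depend on the angles (Theorem 3).** With degree four and one crossing per edge, but no bound on angles, even a factor $n^\delta$ cannot be achieved in polynomial time unless P = NP.

We first define the problem and the test. We then prove its two directions and the two hardness results, and close with the consequences for optimal solvers.

## 2 MAPF$_R$ Problem Definition

We use the model of Andreychuk et al. (2022), as stated by Li et al. (2025). Let $G=(V,E)$ be a connected simple undirected graph with $n\ge2$ vertices. Vertices are distinct points of the plane. Each edge $e$ is a straight segment of length $\ell_e$, and edges may cross.

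There are $k$ agents, with distinct start vertices and distinct goal vertices. Each is a disc of radius $r$ and diameter $d=2r$. A *plan* is a finite sequence of motions. A motion either traverses a whole edge at unit speed or waits at a vertex for a positive real time. Agents rest at their starts before their plans and at their goals afterwards. A *solution* is a set of plans that keeps any two centres at distance at least $d$. If one exists, the instance is *solvable at $d$*. In algorithmic statements, the coordinates and $d$ are rational.

We use three elementary facts throughout.

- A solution remains valid when $d$ decreases.
- A solution run backwards in time is collision-free.
- Agents cannot pass one another on a path. In particular, opposite traversals of an edge by different agents occupy disjoint closed time intervals.

### 2.1 Parameters of a Drawing

The **clearance** $\sigma$ is the least distance from a vertex to another vertex or to a non-incident edge. We assume $\sigma>0$, so two edges share at most one point. An instance is **overlap-free** if $d\le\sigma$. This says exactly that neither vertex overlapping nor edge overlapping occurs.

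A *site* is a vertex or a crossing point. The edges through a site $x$ form rays leaving $x$. Let $\theta_x$ be the least angle between two of these rays, with $\theta_x=\pi$ at a leaf. We write:

- $\theta$ for the least $\theta_x$;
- $\Delta$ for the maximum degree;
- $\chi$ for the largest number of edges that cross one edge;
- $\Lambda$ for the total length of the edges that lie on cycles.

The factor in our test is

$$\gamma=\frac{192\,\Delta^2(\chi+1)}{\sin(\theta/2)}. \tag{1}$$

### 2.2 Headways

The **headway** of a site $x$ is $h_x=d/\sin(\theta_x/2)$. This is the familiar separation needed at a corner; see, for example, Combrink et al. (2026).

**Lemma 1.** *Let $d\le\sigma$. A set of plans is collision-free if:*

1. *no two agents are ever inside one edge heading in opposite directions; and*
2. *whenever different agents are at a site $x$ at times $t$ and $t'$, we have $|t-t'|\ge h_x$.*

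*Proof.* Suppose that two agents are simultaneously at points $p,q$ with $|p-q|<d$.

If $p$ is a vertex, the clearance forces $q$ to equal $p$ or to lie inside an edge incident to $p$. The second agent is then at $p$ less than $d$ time units earlier or later. If $p$ and $q$ lie inside the same edge, both agents left the same endpoint less than $d$ apart in time. Both cases contradict condition 2.

Otherwise $p$ and $q$ lie inside different edges. Disjoint segments in the plane attain their distance at an endpoint, so disjoint edges are at least $\sigma$ apart. The two edges therefore meet at a site $x$. Put $a=|p-x|$ and $b=|q-x|$, and let $\alpha\ge\theta_x$ be the angle between rays containing $p$ and $q$. Then

$$|p-q|^2=(a+b)^2\sin^2(\alpha/2)+(a-b)^2\cos^2(\alpha/2),$$

so $a+b<h_x$. The agents are at $x$ at times that differ by at most $a+b$, again a contradiction. ∎

## 3 Background

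### 3.1 Pebble Motion

In pebble motion, one labelled pebble at a time moves to an adjacent empty vertex. Every move is reversible. We use two published results.

**Fact 1** (Kornhauser et al. 1984). *In a connected graph, the pebbles can be moved onto any vertex set of the right size if their labels are ignored. A solvable labelled instance on $n$ vertices has a solution with $O(n^3)$ moves.*

**Fact 2** (Auletta et al. 1999). *Solvability of labelled pebble motion on a tree can be decided in linear time.*

Reducing a pebble problem to a tree by collapsing well-connected pieces is an established method (Goraly and Hassin 2010; Yu 2013). Yu and Rus (2015) use it when fully occupied cycles may rotate, and our test follows the same outline. In those models a piece holds at most one agent per vertex. In MAPF$_R$ its capacity depends on lengths, angles and timing.

For large agents that move one at a time, solvability is NP-hard (Agafonov and Yakovlev 2025) and in fact PSPACE-complete (Zhang et al. 2026). Those results rely on overlapping: without it, their model is ordinary pebble motion.

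### 3.2 Example of Buffering

Buffering changes solvability even on a four-connected unit grid with the common radius $r=\sqrt2/4$. Take the cycle $v_0,\dots,v_7$ around one blocked cell, with even indices at the corners. Attach a further grid vertex $p$ to $v_0$, and occupy all nine vertices. In classical MAPF the agent at $p$ can never move, even with rotations.

In MAPF$_R$ the headway is $1$ at the corners and less than $3/4$ elsewhere. Put $t_i=\lceil i/2\rceil/4$. From each $v_i$, send the current occupant to the next cycle vertex at time $t_i$ and again at time $t_i+1$. Send the agent at $p$ to $v_0$ at time $0$, and the occupant of $v_0$ to $p$ at time $2$.

Different agents are at $v_0$ at times $0,1,2,3$. At every other cycle vertex, an arrival follows the previous departure by $1$ at a corner and by $3/4$ otherwise. By Lemma 1 there is no collision. The agent from $p$ ends at $v_1$, and all nine vertices are occupied again.

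## 4 The Buffer Tree

Delete the bridges of $G$ and call the resulting components *parts*. The parts and bridges form a tree. A part with more than one vertex is a **room**. Let $\Lambda_H$ be the total edge length of a room $H$, and put

$$b_H=\sum_{e\in E(H)}\lceil \ell_e/d\rceil .$$

**Definition 1 (Buffer tree).** The tree $T_d$ is obtained from $G$ by replacing each room $H$ with a star:

1. Delete the edges of $H$.
2. Add a *hub* adjacent to every vertex of $H$ and to $b_H$ new leaves.
3. Move every bridge endpoint in $H$ to the hub.

The starts and goals are unchanged.

**The buffer test.** If $G$ is a cycle, accept when the starts and goals have the same cyclic order. Otherwise, accept when the pebble instance on $T_d$ is solvable.

**Theorem 1.** *The buffer test can be carried out with $O(|V|+|E|)$ arithmetic operations and comparisons on rationals. Moreover:*

1. *If the instance is solvable at $d$, the test accepts.*
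2. *If the test accepts, the instance is solvable at $\min\{d,\sigma\}/\gamma$. If $G$ is a tree, it is solvable at $\min\{d,\sigma\}$.*

*Proof of the running time.* If $\sum_H b_H>k$, the pebble instance is solvable. Indeed, by Fact 1 both the start and the goal configuration can be moved onto the new leaves. All internal vertices are then empty and a leaf is free, so the pebbles can be rearranged on the leaves at will.

Find the bridges in linear time. Evaluate each $\lceil\ell_e/d\rceil$ by comparing $\ell_e^2$ with $d^2,4d^2,9d^2,\dots$, and accept as soon as the running total exceeds $k$. If it never does, $T_d$ has at most $2n+k$ vertices and Fact 2 applies. The cycle case is immediate. ∎

Sections 5 and 6 prove parts 1 and 2. Together they give the following classification.

**Corollary 1.** *The buffer test is exact in each of these cases.*

1. *$G$ is a tree and $d\le\sigma$. An instance is solvable if and only if it is solvable by pebble motion.*
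2. *$G$ is a cycle and $d\le\sigma/\gamma$. An instance is solvable if and only if it preserves cyclic order.*
3. *$G$ is neither, and $d\le\min\{\sigma,\Lambda/(k+1)\}/\gamma$. Every instance is solvable.*

*In particular, the test is exact whenever $d\le\sigma/(\gamma k)$.*

*Proof.* In case 1, $T_d=G$. In case 2, the test does not depend on $d$, so we apply part 2 of the theorem at diameter $\sigma$. In case 3, we apply it at diameter $\Lambda/(k+1)$, where $\sum_H b_H>k$. The last statement holds because $\Lambda\ge3\sigma$ whenever $G$ contains a cycle. ∎

For example, take any connected four-neighbour grid map, other than a cycle, in which at least half of the vertices lie on cycles. Then $\Lambda/(k+1)\ge1/3$. Hence one fixed radius makes every instance on every such map solvable, including those with $k=n$.

## 5 Direction 1: From Plans to Pebble Moves

Many agents may be inside one bridge at once, so sorting the motions by time need not give legal pebble moves. Instead, we let each part order the motions that it sees, and then merge these orders.

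*Proof of Theorem 1, part 1.* On a cycle, agents cannot pass one another, so cyclic order is preserved. Suppose that $G$ is not a cycle, and fix a solution.

For a part $H$, let $S_H$ be the set of traversals of bridges incident to $H$. Order $S_H$ by the time at which each traversal reaches or leaves $H$. In a tie, put arrivals before departures, and break remaining ties arbitrarily.

**Neighbouring orders agree.** Consider two traversals of one bridge. If they have the same direction, they depart at different times and take equally long. If they have opposite directions and different agents, one ends before the other begins. If they belong to one agent, both ends order them as its plan does. In every case the two ends agree.

**The orders have a common extension.** List the parts so that each, after the first, has exactly one earlier neighbour. Suppose that one linear order extends the orders of all earlier parts. It shares with the next set $S_H$ exactly the traversals of one bridge, and the two orders agree on those. Merge the orders by concatenating their unshared elements in each gap between shared elements, and at the two ends. By induction, one linear order of all bridge traversals extends every local order.

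**The common order respects capacities.** Execute the traversals one at a time in this order. Two consecutive bridge traversals of an agent belong to a common $S_H$, so each agent visits its parts in the original sequence. Each part also sees its original sequence of arrivals and departures. Its load is therefore never larger than the number of agents in it at some instant of the solution.

For a single vertex this number is at most one. The interior of an edge $e$ holds at most $\lceil\ell_e/d\rceil$ agents. A room therefore holds at most $|V(H)|+b_H$ agents, which is the number of leaves of its star.

We can thus replay the traversals on $T_d$, keeping the pebbles of each room on its leaves between traversals. At the end, every pebble is in its goal part. Each star has an empty hub and a free leaf, so its pebbles can be sorted onto their goals. ∎

## 6 Direction 2: From Pebble Moves to Plans

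Put $\mu=\min\{d,\sigma\}$. If $G$ is a tree, execute the pebble moves one at a time. The moving agent stays at least $\sigma$ from all others, which proves the claim for trees.

Assume from now on that $G$ contains a cycle and that the agents have diameter $\mu/\gamma$. Define

$$g=\frac{\mu/\gamma}{\sin(\theta/2)},\qquad P=16\Delta(\chi+1)g=\frac{\mu}{12\Delta}. \tag{2}$$

Every headway is at most $g$, and every edge has length at least $24P$. We store agents by keeping them in motion around cycles, under a timetable of period $P$.

### 6.1 Construction of a Timetable

As in periodic scheduling (Serafini and Ukovich 1989), we fix event times modulo $P$. Each edge gives two *arcs*, one in each direction. Suppose that each arc $uv$ has a positive integer *delay* $m_{uv}$.

In a **round plan**, an agent that *holds* vertex $u$ in round $j$ has two options. It can hold $u$ again in round $j+1$. Or it can take an arc $uv$, and next hold a vertex, namely $v$, in round $j+m_{uv}$. Agents hold their starts in all rounds $j\le0$, and eventually hold their goals forever. The plan is *legal* if:

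- no two agents hold the same vertex in the same round; and
- of two opposite traversals of an edge, one ends no later than the round in which the other begins.

**Lemma 2.** *There are delays with $\ell_{uv}/P-1<m_{uv}<\ell_{uv}/P+2$ such that every legal round plan yields a solution at diameter $\mu/\gamma$.*

*Proof.* Put $R=(P-g)/2$ and $w=(4\chi+1)g$. We give each vertex $v$ an offset $\psi_v\in[0,P)$. Round $j$ at $v$ is the interval of radius $R$ centred at time $\psi_v+jP$. Different rounds at $v$ are at least $g$ apart.

For an arc $uv$, let $s_{uv}\in[0,P)$ be the residue of $\psi_v-\psi_u-\ell_{uv}$ modulo $P$. Choose the offsets one by one so that

$$w\le s_{uv}\le 2R-w$$

for every arc. Once one end of an arc has its offset, the arc excludes offsets of measure $2w+g$ at the other end. A choice always remains, because $2\Delta(2w+g)=\Delta(16\chi+6)g<P$.

Define the integer $m_{uv}=(\ell_{uv}+s_{uv}+\psi_u-\psi_v)/P$. It satisfies the stated bounds. An agent leaving $u$ at time $\psi_u+jP+a$ reaches $v$ at time

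$$\psi_v+(j+m_{uv})P-(s_{uv}-a).$$

We require both $a$ and $s_{uv}-a$ to lie in $[0,R]$. Departures then fall in the second half of a round and arrivals in the first half. The admissible values of $a$ form an interval of length $\min\{s_{uv},2R-s_{uv}\}\ge w$.

Choose one admissible $a_{uv}$ for each arc in turn. Require that any two crossing arcs pass their common point at times at least $g$ apart modulo $P$. At most $2\chi$ arcs cross a given arc, and each excludes measure at most $2g$. Since $4\chi g<w$, a choice remains.

Now run a legal round plan with these departure times. Condition 1 of Lemma 1 follows from legality. Different agents use a vertex in different rounds, hence at least $g$ apart. At a crossing point there are three cases.

- Agents on different edges are separated by the choice of the $a_{uv}$.
- Agents on the same arc are separated by at least $P$.
- For agents on opposite arcs, the first reaches an endpoint at least $g$ before the second leaves it.

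Thus condition 2 holds as well. ∎

### 6.2 Cycles as Storage

Orient a cycle $C$, and let $M$ be the sum of its delays. Think of $M$ positions around $C$, with consecutive vertices $u,v$ lying $m_{uv}$ positions apart. A **slot** advances one position per round. There are $M$ slots, and $M\ge23|V(C)|$. Agents riding in different slots never hold the same vertex in the same round.

**Lemma 3.** *If some slot is empty, the agents on $C$ can be reassigned to slots in any way that preserves their cyclic order. This takes $O(M^3)$ rounds and uses only waits and forward moves on $C$.*

*Proof.* An agent can fall back into an empty slot directly behind it by waiting one round at its next vertex.

Lift the current slots to integers $x_1<\dots<x_q<x_1+M$, and the target slots to $y_1<\dots<y_q<y_1+M$. The differences $x_i-y_i$ vary by less than $M$. After shifting all $y_i$ by a multiple of $M$, we may assume $0\le x_i-y_i<2M$.

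Suppose that $x_i>y_i$ and the slot behind agent $i$ is occupied. Its occupant satisfies $x_{i-1}=x_i-1\ge y_i>y_{i-1}$, where $x_0=x_q-M$ and $y_0=y_q-M$. So that agent also needs to fall back. Since a slot is empty, following this chain leads to an agent that needs to fall back and can do so. Fewer than $2M^2$ such steps are needed, each taking $O(M)$ rounds. ∎

This proves Theorem 1 when $G$ is a cycle. Fix a sufficiently late round, reassign each agent to the slot that is at its goal in that round, and stop all agents then.

For other graphs we need many disjoint cycles.

**Lemma 4.** *Suppose that $G$ is not a cycle. Every room $H$ contains vertex-disjoint cycles of total length at least $\Lambda_H/(2\Delta)$, none of which visits every vertex of $G$.*

*Proof.* Every edge of $H$ lies on a cycle. It therefore belongs to a uniformly random element of the binary cycle space with probability $1/2$. So $H$ has a subgraph of length at least $\Lambda_H/2$ with all degrees even.

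Add loops to make this subgraph $2\lfloor\Delta/2\rfloor$-regular. By Petersen's theorem (1891), a $2j$-regular multigraph splits into $j$ spanning $2$-regular subgraphs. After the loops are discarded, the longest of these is a family of vertex-disjoint cycles of length at least $\Lambda_H/\Delta$.

If this family is one cycle through all of $V$, that cycle has a chord. Replace it by the longer of the two cycles formed with the chord. This loses at most half its length. ∎

Choose such cycles in every room, orient them, and call them **rings**. On a ring $C$ with $M$ slots, place $M-1$ named **seats** in distinct slots. We include every slot that is at a vertex in round $0$, and name its seat after that vertex. One further seat is the *spare*. The remaining $M-2-|V(C)|$ seats are **bays**.

Apply Lemma 3 with an imaginary agent in each empty seat. It shows that all seats can be shifted by any number of slots. Thus any seat can be brought to any vertex of its ring in any prescribed, sufficiently late round.

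Let $G^*$ be $G$ together with one new vertex for each bay, adjacent to all vertices of its ring.

**Lemma 5.** *If the instance is solvable by pebble motion on $G^*$, it has a legal round plan.*

*Proof.* A pebble on a ring vertex or a bay is represented by an agent riding in the seat of that name. Any other pebble is represented by an agent waiting at its vertex. The *cell* of a vertex is the set of seats of its ring, or the vertex alone if it is on no ring.

Let $uv$ be an edge whose ends have different cells. We can *transfer* any agent in the cell of $u$ to any empty place in the cell of $v$, as follows. Choose a late round $j$. Shift seats beforehand so that the agent is at $u$ in round $j$, and the empty place is at $v$ in round $j+m_{uv}$. Then send the agent along $uv$.

We make one transfer at a time. Ring edges are used in one direction only, and other edges carry only the transferred agent. The round plan is therefore legal.

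A pebble move between different cells is one transfer. Now consider a move between two seats of one ring. The ring does not span $G$, so it has a neighbour $y$ outside it. If the place named $y$ is occupied, transfer its occupant to the ring's spare seat. Transfer the moving agent to the place $y$, and then to its target seat. Finally, restore the occupant.

After the last move, shift the seats so that in some common round every seat named after a vertex is at that vertex. All agents stop in that round. ∎

### 6.3 Simulating the Buffer Tree

Let $H^*$ be the subgraph of $G^*$ formed by a room $H$ and the bays of its rings. By Lemma 2 and $\ell_e\ge24P$, a ring $C$ has at least

$$\sum_{e\in E(C)}\Big(\frac{\ell_e}{P}-3\Big)\ \ge\ \sum_{e\in E(C)}\frac{\ell_e}{2P}$$

bays. By Lemma 4 and (2), $H^*$ has at least $\Lambda_H/(4\Delta P)=3\Lambda_H/\mu$ bays. Every edge has length at least $\mu$, so $b_H\le2\Lambda_H/\mu$ and $3\le\Lambda_H/\mu$. Hence

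$$|V(H^*)|\ \ge\ |V(H)|+b_H+3. \tag{3}$$

**Lemma 6.** *If at least two vertices of $H^*$ are empty, its pebbles can be rearranged arbitrarily by moves within $H^*$.*

*Proof.* We first show that, in a connected bridgeless simple graph with two empty vertices, a pebble $x$ can be moved from its vertex $u$ to any neighbour $v$. Consider the components left by deleting $u$. Each contains at least two neighbours of $u$.

If the component of $v$ has an empty vertex, vacate $v$ by Fact 1 and move $x$ there. Otherwise, vacate two neighbours $a,a'$ of $u$ outside that component. Move $x$ to $a$, move the pebble on $v$ through $u$ to $a'$, and move $x$ through $u$ to $v$. By repetition, $x$ can reach any vertex.

The graph $H^*$ is connected and bridgeless, and remains so when bays are deleted. To exchange pebbles $x$ and $y$, choose two bays $z_1,z_2$ of one ring. Bring $x$ to $z_1$, and then bring $y$ to $z_2$ within $H^*-z_1$. Vacate two vertices of the ring within $H^*-z_1-z_2$, and use them to exchange $x$ and $y$. Then undo all the preparatory moves. The net effect exchanges $x$ and $y$ only.

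These exchanges and Fact 1 give every rearrangement. ∎

*Proof of Theorem 1, part 2.* Trees and cycles were handled above. For any other graph, take a pebble solution on $T_d$. The star of a room $H$ has $|V(H)|+b_H+1$ vertices. By (3), its pebbles always fit in $H^*$ with two vertices empty.

Ignore the moves within stars. Before each move across a bridge, use Lemma 6 in the rooms at its ends to bring the pebble to one end and vacate the other. Then make the move in $G^*$. At the end, use Lemma 6 to sort each room.

This solves the pebble instance on $G^*$. Lemmas 5 and 2 turn it into a solution at diameter $\mu/\gamma$. ∎

## 7 Limits of Solvability Tests

Both reductions in this section use a **dead end**. This is a path of $k$ new vertices attached to a vertex $z$ of a graph that we call the *network*. One agent starts on each new vertex. The two agents farthest from $z$ must exchange places, and all others must return to their starts.

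**Lemma 7.** *In every solution, at some instant at least $k-1$ agents are in the network.*

*Proof.* The second-farthest agent must reach $z$, since it cannot pass the farthest agent inside the dead end. When it first does so, none of the $k-2$ agents ahead of it has passed it. They are therefore all in the network. ∎

### 7.1 Hardness of Exact Solvability

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, deciding solvability is NP-hard. This holds for crossing-free drawings with $\Delta\le52$ and $\theta$ at least an absolute constant, and with*

$$d\le\min\{\sigma/k^{1-\varepsilon},\ \Lambda/(k+1)\}.$$

On these drawings $\gamma$ is bounded. So, unless P = NP, the exponent of $k$ in the exact range $d\le\sigma/(\gamma k)$ of Corollary 1 is the best possible for a polynomial-time test.

An orientation of an edge-weighted graph is *balanced* if incoming and outgoing weights are equal at every vertex. Appendix A proves the following.

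**Lemma 8.** *It is NP-hard to decide whether a connected bridgeless subgraph of the square grid, with weights in $\{1,\dots,12\}$, has a balanced orientation.*

We build a network that can be nearly filled only when its traffic is balanced.

*Proof of Theorem 2.* Let $F$ be such a graph, with $N$ vertices, weights $w_e$ and total weight $W\le24N$. By refining the grid we may assume that $N$ is large. Put

$$Z=N^2,\quad K=N^{\lceil4/\varepsilon\rceil},\quad P=1/K,\quad d=P/\kappa,\quad Y=ZK,\quad k=WY,$$

where $\kappa$ is an absolute constant fixed below. All constants in $O(\cdot)$ are absolute.

**Construction.** Scale $F$ by $Z$, and call its vertices *junctions*. At each junction attach 24 triangles, called *petals*. They have fixed rational shapes and lie in disjoint sectors of the open lower-left quadrant, within distance $1$ of the junction.

Replace each edge $e$ by a path, called its *pipe*. For a horizontal edge, in coordinates relative to its left junction, the pipe is

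$$(0,0),\ (3,1),\ (3,t_e),\ (2,0),\ (Z,0),\qquad 0<t_e\le\tfrac12 .$$

For a vertical edge, exchange the coordinates. The last segment is the *long edge*. The vertex $(2,0)$ is the *apex*, and its angle is $\alpha_e=\arctan t_e$.

At a junction minimising $x+y$, choose an outer vertex $z$ of a petal. Attach the dead end at $z$, continuing the ray from the junction through $z$ in steps of fixed length. The drawing has no crossings.

All angles other than the apex angles are at least an absolute constant $\theta_0$, whatever the values $t_e$. Fix an integer $\kappa\ge2000/\sin(\theta_0/2)$. Every headway other than at an apex is then at most $g=P/2000$. Choose rational $t_e$, with $O(\log N)$ bits, so that $w_e\le\kappa\sin(\alpha_e/2)\le w_e+1/Z$. The headway $h_e$ at the apex satisfies

$$w_eK\ \le\ 1/h_e\ \le\ (w_e+1/Z)K. \tag{4}$$

The instance has polynomial size, and its angles and clearance are bounded below by absolute constants. Since $k\le24N^3K$, we have $k^{1-\varepsilon}\le24K/N\le\sigma/d$ for large $N$. Since $F$ is bridgeless, $\Lambda\ge ZW/12=\kappa kd/12\ge(k+1)d$.

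**A balanced orientation gives a solution.** Replace each oriented edge $e$ by $w_e$ parallel arcs, and take an Euler tour. We time the tour modulo $P$.

The $w_e$ traversals of pipe $e$ start at phases $\phi_e+jP/w_e$, for $0\le j<w_e$, and do not wait inside the pipe. Choose the $\phi_e$ in turn so that, at each junction, all phases of entering or leaving a pipe are at least $g$ apart. A pipe meets at most six others, so the excluded measure is at most $6\cdot12^2\cdot2g<P$.

The tour visits each junction at most 24 times. Give each visit its own petal, making sure that the petal containing $z$ is used. Between two pipes, the tour goes around this petal. It waits at most $P/2$ at each outer vertex, so as to return to the junction at the phase of its next traversal.

The result is a closed trajectory of duration $MP$ for an integer $M$. As $MP\ge WZ$, we have $M\ge k$. Repeat it periodically, and call its $M$ shifts by multiples of $P$ *seats*. The seats use each edge in one direction and respect every headway:

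- at junctions, by the choice of phases;
- inside pipes, because visits are $P/w_e\ge\max\{h_e,g\}$ apart;
- at outer petal vertices, because visits are at least $P/2$ apart.

Load the agents one at a time, nearest first. Each times its walk to reach $z$ together with an empty seat, and then follows that seat. Once all are loaded, unload them at $z$ one at a time, farthest goal first. Pause for at least $g$ between walks in the dead end. By Lemma 1, this is a solution.

**A solution gives a balanced orientation.** We first show that two traversals of a long edge in the same direction start at least $h_e$ apart.

Suppose that two agents reach the apex along it at times $0$ and $\eta$, with $0<\eta<h_e$. The first must leave at some time $\tau\in[0,\eta)$. It cannot turn back, so it takes the other edge, whose length is at least $1\ge h_e$. At time $(\tau+\eta)/2$, the agents are $(\eta-\tau)\sin(\alpha_e/2)<d$ apart, a collision. Time reversal handles the other direction.

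By (4), for $s\le Z$ a stretch of length $s$ of the long edge therefore holds at most

$$w_eKs+O(K) \tag{5}$$

agents. The same bound applies to the number that enter it from one end during $s$ time units.

The *core* of a junction consists of the junction, its petals, and the short edges of the pipes drawn from it, with their endpoints. A core has bounded length, so it holds $O(K)$ agents.

At the instant $t_0$ given by Lemma 7, let $n_e$ agents be inside the long edge of pipe $e$. Then $\sum_e n_e\ge WY-O(NK)$, while (5) gives $n_e\le w_eY+O(K)$. As $NK=Y/N$, every edge satisfies

$$n_e\ \ge\ w_eY-O(Y/N).$$

Orient $e$ in the common direction of these agents, and consider the interval $[t_0,t_0+Z/2]$. Applying (5) to the front and rear of the long edge gives two facts. It delivers at least $w_eY/2-O(Y/N)$ agents to the core ahead. Also, some agent stays inside it throughout, so nobody enters it from that core. By (5) again, it takes at most $w_eY/2+O(K)$ agents from the core behind.

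Consider a junction other than the one carrying the dead end. If its incoming weight exceeded its outgoing weight, its core would gain at least $Y/2-O(Y/N)$ agents. For large $N$ this exceeds the core's capacity $O(K)$. Reversing time excludes the opposite inequality. All junctions but one are therefore balanced. The imbalances sum to zero, so the last is balanced too. ∎

### 7.2 Hardness without an Angle Bound

**Theorem 3.** *There is a $\delta>0$ such that, unless P = NP, no polynomial-time algorithm distinguishes instances solvable at $d$ from instances unsolvable at $d/n^{\delta}$. This holds even when $d\le\sigma$, $\Delta\le4$ and $\chi\le1$.*

*Proof.* For every $\varepsilon>0$, it is NP-hard to approximate the independence number $\alpha(F)$ of an $N$-vertex graph within $N^{1-\varepsilon}$ (Zuckerman 2007). Let $F$ have vertices $1,\dots,N$ and edges numbered $1,\dots,m$. Put $d=1/20000$ and $d'=d/\lceil\sqrt N\rceil$. For each $A\in\{1,\dots,N\}$ we build an instance of polynomial size such that:

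- (a) if $\alpha(F)\ge A$, it is solvable at $d$;
- (b) if it is solvable at $d'$, then $\alpha(F)\ge Ad'/26$.

Choose $\delta$ so that $n^\delta\le\sqrt N$ for these instances. The largest $A$ accepted by an algorithm as in the theorem would approximate $\alpha(F)$ within $O(\sqrt N)$. It therefore suffices to establish (a) and (b).

**Construction.** Let $X$ and $Z$ be large integers, fixed below. For each edge $s$ of $F$, draw a *gate*: the two diagonals of a box $[-X,X]\times[y_s,y_s+1]$. The boxes are disjoint and stacked at integer heights.

Each vertex $i$ of $F$ has a *lane*. This is a path that starts and ends on the line $x=2X$ and visits the gates of the edges at $i$ in order. At the gate of an edge $ij$ with $i<j$, lane $i$ takes one diagonal rightwards and lane $j$ takes the other leftwards.

From the two ends of each lane, draw horizontal *long edges* of length $Z$ to the right. Beyond $x=2X+Z$, join their far ends by a short path, completing a cycle $C_i$. In that region, also draw a connecting path through exactly one vertex of each $C_i$. Extend it by a dead end with $k=AZ$ vertices.

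Apart from the diagonals, use axis-parallel segments with integer endpoints. They leave the gate corners horizontally and otherwise avoid the boxes. Route them on fresh rows and columns, so that unintended intersections are right-angle crossings. Only long edges enter the strip $2X<x<2X+Z$. Finally, insert a vertex midway between any two consecutive crossings on a segment. Then $\sigma\ge1/2$, $\Delta\le4$ and $\chi\le1$.

Each connection within a lane needs a constant number of segments, including a detour to the left whose length we can adjust. There is thus a polynomial $L=L(N)$, independent of $X$ and $Z$, such that for $X\ge L$ we can arrange the following.

- The network has at most $L$ vertices and at most $L$ edges.
- On a lane using gate $s$, the distance from the start to the gate's centre is within $L$ of $10sX$.
- The distance from that centre to the end of the lane is within $L$ of $10(m+1-s)X$.

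The tolerance $L$ lets each detour turn in an unused column. Set $\omega=NL$ and $X=3\omega/d'$. Let $S$ be the total length of the network without its long edges, which does not depend on $Z$. Let $Z$ be the least multiple of $\omega$ that is at least $S+3\omega$.

**Proof of (a).** Keep only the dead end, the connecting path, and the cycles of an independent set of size $A$. At most one diagonal of each gate remains, so this subgraph has $\theta\ge\pi/2$ and $\gamma<10^4$. It also has $\Lambda\ge2AZ\ge k+1$. Case 3 of Corollary 1 gives a solution.

**Proof of (b).** Take a solution at $d'$ and the instant given by Lemma 7. Divide each long edge into $Z/\omega$ stretches of length $\omega$, numbered from its lane. Fix a stretch number, one of the two ends of the lanes, and a direction of travel. Call $i$ *heavy* if the corresponding stretch of $C_i$ holds more than $L$ agents moving in that direction. We claim that the heavy vertices are independent in $F$.

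By reversing time if necessary, assume that these agents move towards their lanes. They all reach their lanes during a common interval $[T,T+\omega]$. For one heavy vertex, number its agents $1,\dots,q$ from the front, where $q>L$. Let $v_1,v_2,\dots$ be the vertices of its lane in the order of travel, and let $\lambda_j$ be the distance from $v_1$ to $v_j$.

Since $Z>S+\omega$, none of these agents reaches the far end of a long edge during $[T,T+\omega+S]$. All lane vertices have degree two, so the agents keep their order throughout this interval.

We show by induction that agents $1,\dots,q-j+1$ have all visited $v_j$ by time $T+\omega+\lambda_j$. This is true for $j=1$. When agent $q-j+1$ is at $v_j$, those ahead of it have already started along $v_jv_{j+1}$. They therefore reach $v_{j+1}$ by time $T+\omega+\lambda_{j+1}$, completing the induction.

As $q>L$, it follows that agent $1$ first starts along each lane edge $v_jv_{j+1}$ by time $T+\omega+\lambda_j$. It cannot do so before $T+\lambda_j$.

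Now suppose that two heavy vertices are adjacent in $F$. Their leading agents start along the diagonals of their common gate, in opposite directions, at most $\omega+2L\le3\omega$ apart in time. They reach a common abscissa $x$ with $|x|\le3\omega/2$. There the diagonals are $|x|/X\le d'/2$ apart, so the agents collide. This proves the claim.

For each of the $4Z/\omega$ choices of stretch number, end and direction, the number of agents is therefore at most

$$\alpha(F)(\omega/d'+1)+NL\ \le\ 3\alpha(F)\,\omega/d'.$$

The rest of the network holds at most $S/d'+2L\le Z/d'$ agents. Lemma 7 now gives $AZ/2\le k-1\le13\,\alpha(F)Z/d'$, which is (b). ∎

## 8 Discussion

### 8.1 Completeness of Optimal Solvers

A solution-complete solver terminates on every solvable instance. Running the buffer test first makes such a solver complete on the instances of Corollary 1, and preserves any optimality guarantee it has. This covers all overlap-free trees, and every drawing with $d\le\sigma/(\gamma k)$. Outside these classes a rejection is still conclusive, because Section 5 never assumes $d\le\sigma$.

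The proof of part 2 is constructive. With the move bound in Fact 1, it gives plans whose number of motions is polynomial in $n$ and $\max_e\ell_e/\mu$. We make no claim about their cost relative to the optimum.

### 8.2 Numerical Issues

Li et al. (2025) observe that floating-point validators can disagree about feasibility. The buffer test compares only rational squared lengths and then solves a discrete puzzle. In rational arithmetic it needs no tolerance parameter.

### 8.3 Remaining Gaps

The factor $\gamma$ has not been optimised. It is about $4.3\times10^3$ on four-connected grids, so at usual benchmark radii an acceptance is not in general a certificate of solvability. Theorem 2 rules out a factor of exactly $1$, unless P = NP, but leaves open every fixed factor above $1$.

Theorem 3 uses crossings. We do not know whether an absolute constant is achievable for all crossing-free drawings. Nor do we know whether exact solvability of overlap-free instances lies in NP, or is decidable.

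## 9 Conclusion

For equal discs on connected undirected straight-line graphs without overlapping, buffering acts like extra parking space in the parts of the graph that contain cycles. Up to a factor in the radius set by degree, angles and crossings, the amount of space is the length of those parts divided by the diameter of an agent. This gives a linear-time solvability test, which is exact on trees and for sufficiently small agents. Unless P = NP, no polynomial-time test can remove the factor, or make it independent of the angles when edges may cross.

## Appendix A: Balanced Orientations

Planar orientation problems of this kind are known to be hard (Garg and Tamassia 2001; Didimo et al. 2019). We follow their approach of starting from not-all-equal satisfiability and using unequal weights to remove crossings. We give the proof because we need bounded weights.

*Proof of Lemma 8.* Not-All-Equal 3-SAT is NP-complete when there are no negations, each clause has three distinct variables, and each variable occurs exactly four times (Darmann and Döcker 2020).

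Represent a variable by a root joined to two children by edges of weight $2$. Join each child to two of the variable's four clause vertices by edges of weight $1$, using each occurrence once. Take two copies of this graph. Join corresponding roots by edges of weight $4$, and corresponding clause vertices by edges of weight $1$.

Balance at a root and its children forces the four occurrence edges to point all towards their clauses or all away from them. This defines a truth value. Balance at a clause requires two incoming and two outgoing edges, so its three variables are not all equal.

Conversely, a not-all-equal assignment orients the first copy. Reverse this orientation in the second copy. Each joining edge can then be directed to balance both of its ends. Note also that every edge lies on a cycle through both copies.

Multiply the weights by three, so that they lie in $\{3,6,12\}$. Draw the graph as a connected subset of the plane, with polynomially many crossings, each between two edges. At each crossing, replace a short piece of one edge, of weight $w$, by parallel pieces of weights $w/3$ and $2w/3$. Balance at the two new endpoints forces these pieces to follow the direction of the edge.

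Turn the two resulting crossings into vertices. Each has weights $a,a,b,b$, with $a\in\{1,2,4,8\}$ and $b\in\{3,6,12\}$. Since $a\ne b$, it is balanced exactly when each equal-weight pair has one incoming and one outgoing edge. The existence of a balanced orientation is therefore unchanged.

The graph is now planar, connected and bridgeless, with maximum degree four. Subdividing an edge and keeping its weight does not affect the answer, so we may make the graph simple. A planar graph of maximum degree four has a crossing-free orthogonal drawing on a polynomial-size grid, computable in polynomial time (Biedl and Kant 1998). Subdividing its edges at all grid points gives the required subgraph of the square grid. ∎
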